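# On the limits of margin optimization in GRLVQ networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Hammer, Strickert and Villmann for prototype classifiers with an adaptive diagonal metric improves with the margin. We determine how much of this margin efficient training can secure. Let the data lie in the unit ball of $\mathbb R^n$, let the relevance terms sum to one, and suppose that two prototypes separate the classes with normalized margin $\rho$. A polynomial-time algorithm attains a margin of order $\max\{\rho^{3/2},\rho/\sqrt n\}$ on 99% of the distribution. Unless NP has randomized quasi-polynomial algorithms, no efficient algorithm can guarantee margin $\rho^{3/2-\varepsilon}$ or $\rho n^{\varepsilon-1/2}$ on even 51%, for any fixed $\varepsilon>0$. This holds however many prototypes the algorithm uses, and already for two truncated Gaussian classes. For the Euclidean metric and for full matrices, the corresponding loss is only a constant factor.

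**Keywords:** relevance LVQ, margin optimization, structural risk, hardness of approximation, expander graphs

## 1. Introduction

Learning vector quantization (LVQ) assigns to a point the label of its nearest prototype [15]. Because the result depends heavily on the metric, generalized relevance LVQ (GRLVQ) also learns a weight for each input dimension [14]. The theory of these models rests on the margin, the amount by which the nearest correct prototype is closer than the nearest wrong one. Crammer et al. proved a dimension-free margin bound for the Euclidean metric [6]. Hammer, Strickert and Villmann extended it to adaptive diagonal metrics [13], and later work covers full matrices [19].

Two conclusions are drawn in [13]: relevance terms add flexibility without worsening the bound, and training can be read as structural risk minimization. The second presupposes that a large margin can be found when it exists. For two prototypes and the Euclidean metric, a support vector machine (SVM) finds it. With relevance terms normalized as in [13], one must instead minimize an $\ell_{2/3}$ quasi-norm.

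Exact minimization of such quasi-norms is strongly NP-hard [10, 17]. Sparse solutions of linear systems are hard to approximate within $2^{\log^{1-\varepsilon}n}$ under quasi-polynomial hardness assumptions [2, 9]; see [4] for the homogeneous problem. Recently, Lin, Mirrokni and Woodruff obtained a tight dependence on the condition number in sparse least squares from a small-set expansion hypothesis [16]. These results do not determine the attainable margin, and hardness of sparsity alone cannot do so. A network may spread small relevance over all features, use many prototypes, and give up on part of the data.

Our aim is to find the exact exponent of the attainable margin. If two prototypes achieve normalized margin $\rho$, polynomial time suffices for a margin of order $\rho^{3/2}$ on any fixed fraction of the data below one (Theorem 2). Unless NP has randomized quasi-polynomial algorithms, the exponent $3/2$ cannot be lowered on any fixed fraction above one half, whatever the number of prototypes (Theorem 7). The best approximation factor in terms of the dimension is likewise $n^{1/2}$, up to $n^{\varepsilon}$. Thus relevance learning costs nothing in the bound of [13], but it has a polynomial cost when that bound is optimized.

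Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 the matching lower bound. Section 5 discusses consequences and limitations.

## 2. Relevance learning and margins

Examples $(x,y)$ satisfy $x\in\mathbb R^n$, $\|x\|_2\le1$ and $y\in\{-1,1\}$. A *network* $f$ consists of labeled prototypes $w^1,\dots,w^p$, with both labels present, and relevance terms $\lambda_i\ge0$ with $\sum_i\lambda_i=1$. Put $\Lambda=\operatorname{diag}(\lambda)$. Let $d_\pm(x)$ be the minimum of $(x-w^r)^t\Lambda(x-w^r)$ over the prototypes with label $\pm1$. The network outputs the sign of $F=d_--d_+$, and its margin is $yF(x)$.

The bound in [13] involves a common radius $B$ of data and prototypes. Since rescaling by $1/B$ divides margins by $B^2$, we use the *normalized margin*
$$\mu_f(x,y)=\frac{yF(x)}{B^2},\qquad B=\max\{1,\|w^1\|_2,\dots,\|w^p\|_2\}.$$
At normalized margin $\rho\le1$ and fixed confidence, the structural term of that bound is $O(p^2/(\rho\sqrt m))$ for $m$ examples.

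The term $x^t\Lambda x$ cancels in $F$. Hence $F$ is a difference of two maxima of affine functions with gradients $2\Lambda w^r$, and for any number of prototypes
$$|F(x)-F(x')|\le4B\,\|\Lambda(x-x')\|_2 .\tag{1}$$
In particular, rounding the data to precision $\eta$ changes $\mu_f$ by at most $4\eta$. All computations below need only polynomial precision.

For two prototypes $z\pm v$ with labels $\pm1$, we have $\|v\|_2\le B$ and
$$F(x)=4(\Lambda v)^t(x-z).\tag{2}$$
Write $\|a\|_{2/3}=(\sum_i|a_i|^{2/3})^{3/2}$. The following link between feature scaling and quasi-norms is of the kind noted for SVMs in [11].

**Lemma 1.**

(a) *If a two-prototype network has $\mu_f\ge\rho$ on a set of examples, then some $a,a_0$ with $\|a\|_{2/3}\le1$ satisfy $y(a^tx+a_0)\ge\rho/4$ on that set.*

(b) *From $a,a_0$ and $\gamma>0$ one can compute a two-prototype network with $\mu_f\ge\min\{1/3,\gamma/\|a\|_{2/3}\}$ on all examples with $y(a^tx+a_0)\ge\gamma$.*

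*Proof.* Hölder's inequality gives $\|\Lambda v\|_{2/3}\le\|v\|_2$. Dividing (2) by $4B$ proves (a).

For (b), suppose first that $|a_0|<\|a\|_2$. Take $\lambda_i$ proportional to $|a_i|^{2/3}$, $v_i=\operatorname{sgn}(a_i)\sqrt{\lambda_i}$ and $z=-a_0a/\|a\|_2^2$. Then $B\le2$ and $F(x)=4(a^tx+a_0)/\|a\|_{2/3}$. If $|a_0|\ge\|a\|_2$, the examples in question all have the same label. Give that label to the prototype $0$ and the other label to $3e_1$, and take $\lambda=e_1$. Then $\mu_f=(9-6x_1)/9\ge1/3$. ∎

Call a distribution $P$ of examples *$\rho$-separable*, for $0<\rho\le1$, if some two-prototype network has $\mu_f\ge\rho$ almost surely. A training algorithm receives $n$, $\rho$ and independent examples from $P$. It *attains margin $\rho'$ on a fraction $q$* if, for every $\rho$-separable $P$, its output satisfies $P(\mu_f\ge\rho')\ge q$ with probability at least $2/3$. Running times are measured in $n$ and $1/\rho$.

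## 3. Attainable margins

Fix $0<\delta<1$ and draw $O(n/\delta^2)$ examples. For two prototypes, the event $\mu_f\ge\rho'$ is a halfspace in the variables $(yx,y)$. By the Vapnik–Chervonenkis theorem, with probability $0.9$ all these events have empirical frequency within $\delta/2$ of their probability. It therefore suffices to attain the margin on a fraction $1-\delta/2$ of the sample.

By Lemma 1(a) and $\|a\|_1\le\|a\|_{2/3}$, linear programming finds $a,a_0$ with $\|a\|_1\le1$ and $y(a^tx+a_0)\ge\rho/4$ on the whole sample. Since $\|a\|_{2/3}\le\sqrt n$, Lemma 1(b) gives margin $\rho/(4\sqrt n)$.

For a dimension-free guarantee we use randomized rounding [18]. Put $\tau=\rho/(8\sqrt{\ln(8/\delta)})$. Round each $a_i$, independently and without bias, to an adjacent multiple $\tilde a_i$ of $\tau$. For $\|x\|_2\le1$, Hoeffding's inequality gives
$$\Pr\big(|(\tilde a-a)^tx|\ge\rho/8\big)\le2\exp\big(-2(\rho/8)^2/\tau^2\big)\le\delta/8 .$$
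Moreover, $E\|\tilde a\|_1\le1$. By Markov's inequality, with probability at least $1/2$ we have both $\|\tilde a\|_1\le4$ and $y(\tilde a^tx+a_0)\ge\rho/8$ on a fraction $1-\delta/2$ of the sample. We can check these conditions and repeat the rounding.

Nonzero entries of $\tilde a$ have size at least $\tau$, so $|\tilde a_i|^{2/3}\le\tau^{-1/3}|\tilde a_i|$ and $\|\tilde a\|_{2/3}\le8\tau^{-1/2}$. Lemma 1(b) now gives margin $\rho\sqrt\tau/64$. We have proved:

**Theorem 2.** *For an absolute constant $c>0$, a randomized algorithm with running time polynomial in $n$, $1/\rho$ and $1/\delta$ outputs two prototypes and attains margin*
$$c\,\max\Big\{\frac{\rho}{\sqrt n},\ \frac{\rho^{3/2}}{(\ln(8/\delta))^{1/4}}\Big\}$$
*on a fraction $1-\delta$.*

If $\Lambda$ is the identity, or ranges over all positive semidefinite matrices of trace one, Lemma 1 holds with $\|\cdot\|_2$ in place of $\|\cdot\|_{2/3}$. For part (b), take $v=a/\|a\|_2$ and, in the second case, $\Lambda=vv^t$. In both of these models an SVM therefore attains margin $\rho/4$.

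## 4. Unattainable margins

We encode a Boolean formula by linear equations. If the formula is satisfiable, they have a very sparse solution. Otherwise they cannot be solved, even approximately, on any set of $n^{1-\alpha}$ coordinates. The equations then become the noise directions of two Gaussian classes.

In this section $\|\cdot\|$ is the $\ell_1$ norm or the induced operator norm, and $\|\cdot\|_0$ counts nonzero entries. We regard a real function $\nu$ on a finite set as a signed measure, and write $\phi\nu$ for its image under a map $\phi$. Taking images increases neither $\|\nu\|$ nor $\|\nu\|_0$.

### Expanders and their products

We use the expanders of Guruswami, Umans and Vadhan [12], in the linear form recorded by Cheraghchi [5, Theorem 9]:

> Fix $\beta>0$. For integers $1\le k\le b$ with $b\ge2$, one can compute in time $b^{O(1)}$ linear maps $g_1,\dots,g_J:\mathbb F_2^b\to\mathbb F_2^{b'}$. Here $J\ge8$ is a power of two, $J\le b^{O(1)}$, and $b'\le(1+\beta)k+O(\log b)$. For every $S\subseteq\mathbb F_2^b$ with $|S|\le2^k$, the set $\Gamma(S)=\{(j,g_j\xi):j\le J,\ \xi\in S\}$ has at least $\frac78J|S|$ elements.

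Put $t=2^k$, $U=\mathbb F_2^b$ and $W=\{1,\dots,J\}\times\mathbb F_2^{b'}$. Define $G:\mathbb R^U\to\mathbb R^W$ by $(G\nu)(j,\cdot)=g_j\nu/J$. This map preserves total mass and has norm one.

The next lemma combines the $\ell_1$ restricted isometry property of expanders [3] with a closure argument familiar from proof complexity [1].

**Lemma 3.** *Let $S\subseteq U$ with $|S|\le t$.*

(a) *There is a linear map $D:\mathbb R^W\to\mathbb R^S$ with $\|D\|\le2$ and $DG\nu=\nu$ for all $\nu\in\mathbb R^S$.*

(b) *For $\nu\in\mathbb R^S$ and $u\in\mathbb R^W$, there is $\tilde\nu\in\mathbb R^S$ with $\|\tilde\nu\|_0\le\|u\|_0$ and $\|\nu-\tilde\nu\|\le2\|G\nu-u\|$.*

*Proof.* Suppose that $S_0\subseteq S$ and $W_0\subseteq W$ satisfy
$$|\Gamma(S')\cap W_0|\ge\tfrac34J|S'|\quad\text{for all }S'\subseteq S_0.\tag{3}$$
By Hall's theorem, each $\xi\in S_0$ can be given $\frac34J$ elements of $\Gamma(\{\xi\})\cap W_0$, with no element given twice. Let $(D_0u)(\xi)$ be the sum of $u$ over the elements given to $\xi$. Then $\|D_0\|\le1$.

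The image under $D_0G$ of the unit vector at $\xi$ is nonnegative, has entry $3/4$ at $\xi$, and has mass at most one. Thus $\|D_0G-I\|\le1/2$ on $\mathbb R^{S_0}$. Consequently $(D_0G)^{-1}D_0$ is a left inverse of $G$ on $\mathbb R^{S_0}$. It has norm at most $2$ and reads only entries in $W_0$. The case $S_0=S$, $W_0=W$ proves (a).

For (b), let $Z$ be the support of $u$, and choose $S_1\subseteq S$ to maximize $\frac34J|S_1|-|\Gamma(S_1)\setminus Z|$. The maximum is nonnegative, so expansion gives $|S_1|\le8|Z|/J\le|Z|$. By maximality, (3) holds for $S_0=S\setminus S_1$ and $W_0=W\setminus(Z\cup\Gamma(S_1))$. On $W_0$, the vector $G\nu-u$ equals $G(\nu|_{S_0})$. Hence $\|\nu|_{S_0}\|\le2\|G\nu-u\|$, and we take $\tilde\nu=\nu|_{S_1}$. ∎

For a function of $R$ arguments, let $G_i$ denote $G$ applied to the $i$th argument. Operators on different arguments commute. A *family* is a tuple $u=(u_1,\dots,u_R)$, where $u_i$ is a function on $U^{i-1}\times W\times U^{R-i}$. Put
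$$\|u\|_0=\sum_i\|u_i\|_0,\qquad \Delta(u)=\sum_{i<i'}\|G_{i'}u_i-G_iu_{i'}\|.$$
Families of the form $(G_i\nu)_i$ have $\Delta=0$. We need a stable converse for sparse families. It is a real-valued relative of distance and expansion arguments for products of codes [8, 20].

**Lemma 4.** *Let $L=J+2$. The implied constants below depend only on $R$.*

(a) *If $\nu\in\mathbb R^{U^R}$ and $\|\nu\|_0\le t^R$, then $\|\nu\|=O(\sum_i\|G_i\nu\|)$.*

(b) *If a family satisfies $\|u\|_0<(t/L)^{R-1}$, there is $\nu\in\mathbb R^{U^R}$ with $\|\nu\|_0\le L^{R-1}\|u\|_0$ and $\sum_i\|u_i-G_i\nu\|=O(\Delta(u))$.*

*Proof.* We use induction on $R$. For $R=1$, part (a) is Lemma 3(a), and the hypothesis of (b) forces $u=0$. Let $R\ge2$.

(a) Let $S$ consist of those $\xi$ with $\|\nu(\xi,\cdot)\|_0>t^{R-1}$. Then $|S|\le t$. Write $\nu=\nu'+\nu''$, where $\nu''$ is the part with first argument in $S$. Induction on each remaining slice gives $\|\nu'\|=O(\sum_{i\ge2}\|G_i\nu\|)$. Lemma 3(a) gives $\|\nu''\|\le2\|G_1\nu''\|\le2\|G_1\nu\|+2\|\nu'\|$.

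(b) Write $\Delta=\Delta(u)$. Fixing the first argument of $u_2,\dots,u_R$ at $\xi$ gives a family $u^\xi$ in $R-1$ arguments, and $\sum_\xi\Delta(u^\xi)\le\Delta$. Let $S$ consist of those $\xi$ with $\|u^\xi\|_0\ge(t/L)^{R-2}$. Then $|S|\le t$.

Apply induction to each $u^\xi$ with $\xi\notin S$. Assemble the results into a function $\nu'$ that vanishes when its first argument is in $S$. Then $\|\nu'\|_0\le L^{R-2}\|u\|_0$. The residual family $r_i=u_i-G_i\nu'$ has three properties:

- $\Delta(r)=\Delta$.
- For $i\ge2$, the part $q_i$ of $r_i$ with first argument outside $S$ has norm $O(\Delta)$.
- $\|r_1\|_0\le(J+1)L^{R-2}\|u\|_0\le t^{R-1}$.

Let $D_1$ be the left inverse of Lemma 3(a) for $S$, applied to the first argument, and put $\nu''=D_1r_1$. Since $D_1G_1(r_i-q_i)=r_i-q_i$, we have for $i\ge2$
$$G_i\nu''-r_i=D_1(G_ir_1-G_1r_i)+(D_1G_1-I)q_i .$$
This has norm $O(\Delta)$. For $e=r_1-G_1\nu''$, it follows that
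$$G_ie=(G_ir_1-G_1r_i)+G_1(r_i-G_i\nu'')$$
also has norm $O(\Delta)$.

The operator $I-G_1D_1$, which produces $e$ from $r_1$, acts only on the first argument. Each slice $e(w,\cdot)$ is therefore supported in the projection of the support of $r_1$ to $U^{R-1}$, a set of at most $t^{R-1}$ points. Part (a), applied to each slice, yields $\|e\|=O(\Delta)$.

Finally, apply Lemma 3(b) to $\nu''$ and $r_1$ for each fixed value of the last $R-1$ arguments. This gives $\tilde\nu$ with $\|\tilde\nu\|_0\le\|r_1\|_0$ and $\|\nu''-\tilde\nu\|\le2\|e\|$. The function $\nu=\nu'+\tilde\nu$ has both required properties. ∎

### Stable linear equations from formulas

A *system* consists of tables, links and tests:

- A *table* $v$ is a space $\mathbb F_2^{\ell_v}$.
- A *link* $(v,v',\phi)$ is a linear map $\phi$ from table $v$ to table $v'$.
- A *test* forbids one pattern on at most three coordinates of one table.

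The *size* of the system is the number of these objects, and its *length* is $\max_v\ell_v$. It is *satisfiable* if there are points $\xi_v$ that pass all tests and satisfy $\phi\xi_v=\xi_{v'}$ for all links.

An *$(s,\eta)$-solution* assigns to each table a signed measure $T_v$ with $\|T_v\|_0\le s$, such that:

- each total mass is within $\eta$ of one;
- $\|\phi T_v-T_{v'}\|\le\eta$ for each link;
- for each test, the restriction of $T_v$ to the forbidden points has norm at most $\eta$.

Signed local assignments and their recursive composition go back to [7]. Hashing to shorten sparse lists appears in [21].

**Lemma 5.** *For each integer $R\ge8$ there is a constant $C$ with the following property. A system $\mathcal S$ of length at most $\ell$, where $\ell\ge C$, can be transformed in polynomial time into a system $\mathcal S'$ such that:*

1. *$\mathcal S'$ has length at most $(1-\frac1{2R^2})\ell$, and its size is at most $\ell^C$ times that of $\mathcal S$.*
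2. *If $\mathcal S$ is satisfiable, so is $\mathcal S'$.*
3. *If $\mathcal S'$ has an $(s,\eta)$-solution with $1\le s\le2^{(1-7/R)\ell}$, then $\mathcal S$ has an $(\ell^Cs,\ell^C\eta)$-solution.*

*Proof.* Put $b=\lceil\ell/R\rceil$, and pad every table to $U^R$, where $U=\mathbb F_2^b$. Extend each link so that it ignores padding coordinates in its input and sets them to zero in its output. By Gaussian elimination, the extended link is a composition of $O(\ell^2)$ linear maps, each of which reads and changes at most two coordinates. Insert intermediate tables for these maps.

This preserves satisfiability. An $(s,\eta)$-solution of the new system gives an $(s,O(\ell^2)\eta)$-solution of the old one, by the triangle inequality and by summing out the padding. We may thus assume that every table is $U^R$, and that each link or test involves at most three of its $R$ blocks.

Choose the expander with $\beta=1/R$ and $k=\lfloor(1-3/R)b\rfloor$. For large $\ell$,
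$$b'\le(1-1/R)b,\qquad t^{R-3}\ge2^{(1-6/R)\ell-R}.\tag{4}$$
Construct $\mathcal S'$ as follows.

- For each $v$, each block $i$ and each $j\le J$, create a table $(v,i,j)$. It represents $v$ with $g_j$ applied to block $i$.
- For $i<i'$ and $j,j'\le J$, create a table that represents $v$ with $g_j$ applied to block $i$ and $g_{j'}$ to block $i'$. Link $(v,i,j)$ and $(v,i',j')$ to it by applying the missing map.
- Copy each link from $v$ to $v'$ as a link from $(v,i,j)$ to $(v',i,j)$, for all $j$ and all blocks $i$ that the link does not involve. Copy each test in the same way.

Assertion 1 follows from (4) and $J\le\ell^{O(1)}$. Assertion 2 follows by applying the maps $g_j$ to satisfying points.

For assertion 3, take an $(s,\eta)$-solution $T$ of $\mathcal S'$. For each $v$, define a family $u_v$ by letting $u_{v,i}$ equal $T_{v,i,j}/J$ on the part with index $j$. Then $\|u_v\|_0\le RJs$, and the links to the doubly hashed tables give $\Delta(u_v)\le R^2\eta$. Put $s_1=RJL^{R-1}s$. By (4), we have $2s_1\le t^{R-3}$ for large $\ell$. Lemma 4(b) therefore gives $\nu_v$ with
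$$\|\nu_v\|_0\le s_1,\qquad\|G_i\nu_v-u_{v,i}\|=O(\eta)\quad\text{for all }i.$$
In particular, $\nu_v$ has mass $1+O(\eta)$.

For a link, let $e=\phi\nu_v-\nu_{v'}$. For a test, let $e$ be the restriction of $\nu_v$ to the forbidden points. In either case $\|e\|_0\le t^{R-3}$. Choose three blocks that contain the coordinates involved. For every other block $i$, the operator $G_i$ commutes with the link or the restriction, so the copied constraints give $\|G_ie\|=O(\eta)$. Fix the values of the three blocks, apply Lemma 4(a) to the other $R-3$, and sum over the fixed values. This yields $\|e\|=O(\eta)$, so $(\nu_v)$ is an $(s_1,O(\eta))$-solution. ∎

**Proposition 6.** *Fix $0<\alpha<1$. A 3-CNF formula with at most $N$ variables and $N$ clauses, for large $N$, can be transformed in time $2^{O(\log^3N)}$ into an integer $n\times n$ matrix $A$ with $n\ge N$. Its columns have $\ell_1$ norm at most $n^\alpha$, and:*

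(a) *If the formula is satisfiable, there is $u^*\in\{0,1\}^n$ with $u^*_1=1$, $Au^*=0$ and $\|u^*\|_0\le n^\alpha$.*

(b) *Otherwise, $|u_1|\le n^\alpha\|Au\|_1$ for every $u\in\mathbb R^n$ with at most $n^{1-\alpha}$ nonzero entries besides $u_1$.*

*Proof.* Start with the single table $\mathbb F_2^N$ and one test per clause. This system is satisfiable if the formula is. If the formula is unsatisfiable, every point is forbidden. Any $(s,\eta)$-solution then has $1-\eta\le\|T\|\le N\eta$, whatever $s$ is, so $\eta\ge1/(N+1)$.

Fix $R>8/\alpha$ and put $h=\lceil\log_2^3N\rceil$. Apply Lemma 5 repeatedly, decreasing $\ell$ by the factor in assertion 1, until $\ell\le h$. This takes $O(\log N)$ rounds. Some integer $K=2^{O(\log^2N)}=2^{o(h)}$ therefore bounds both the final size and the product of the factors $\ell^C$.

Suppose that the final system has an $(s,\eta)$-solution with $s=2^{(1-8/R)h}$. Since $Ks\le2^{(1-7/R)h}$, assertion 3 applies in every round. If the formula is unsatisfiable, it follows that $\eta\ge1/(K(N+1))$.

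Introduce a variable $u_1$ and one variable for each point of each final table. The rows of $A$ are the following linear forms:

- the mass of each table minus $u_1$;
- each entry of $\phi T_v-T_{v'}$, for each link;
- each forbidden entry, for each test.

Pad with zero rows and columns to $n=1+K2^h=2^{(1+o(1))h}$. Each column has norm at most $2K\le n^\alpha$.

Point masses at satisfying points give (a). In case (b), if $u_1\ne0$, then $u/u_1$ is an $(n^{1-\alpha},\|Au\|_1/|u_1|)$-solution. For large $N$ we have $n^{1-\alpha}\le2^{(1-8/R)h}$ and $K(N+1)\le n^\alpha$, which proves (b). ∎

### Two Gaussian classes

Fix $0<\varepsilon<1/2$, and take the matrix $A$ of Proposition 6 for $\alpha=\varepsilon/10$. Put
$$\theta=n^{-1-4\alpha},\qquad\sigma=n^{-1/2-2\alpha},\qquad\rho=n^{-1-6\alpha}.$$
Let $y$ be a uniform sign, let $Z$ be an independent standard Gaussian vector, and set
$$x=y\,\theta e_1+\sigma A^tZ .$$
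The two classes share a possibly singular covariance matrix. Since $E\|\sigma A^tZ\|_2^2\le n^{-2\alpha}$, the event $\|x\|_2>1$ has probability at most $4n^{-2\alpha}$.

Let $P$ be the distribution conditioned on $\|x\|_2\le1$, with coordinates rounded toward zero to multiples of $n^{-3}$. It can be sampled in time polynomial in $n$, up to exponentially small statistical error. Conditioning changes probabilities by $o(1)$, and rounding changes normalized margins by at most $4n^{-3}$. We may therefore calculate with the Gaussians themselves.

*The satisfiable case.* Let $k=\|u^*\|_0$. Take $\lambda=u^*/k$ and prototypes $\pm u^*/\sqrt k$. Then $B=1$. By (2) and $Au^*=0$, every example has
$$\mu_f=4k^{-3/2}\theta\ge4n^{-1-11\alpha/2}.$$
Thus $P$ is $\rho$-separable.

*The unsatisfiable case.* Consider any network, with any number of prototypes. Let $S$ consist of coordinate $1$ and all $i$ with $\lambda_i\ge n^{\alpha-1}$. There are at most $n^{1-\alpha}$ such $i$, and $\sum_{i\notin S}\lambda_i^2\le n^{\alpha-1}$.

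By Proposition 6(b), the functional $Au\mapsto u_1$ is well defined on $A\mathbb R^S$ and has norm at most $n^\alpha$ with respect to $\ell_1$. The Hahn–Banach theorem gives $\zeta$ with $\|\zeta\|_\infty\le n^\alpha$ and $\zeta^tAu=u_1$ for all $u\in\mathbb R^S$. The vector $r=e_1-A^t\zeta$ vanishes on $S$, and its other entries have size at most $n^{2\alpha}$. Hence
$$\|\Lambda r\|_2\le n^{2\alpha}\,n^{(\alpha-1)/2}.\tag{5}$$

The vector $v=2\theta\zeta/\sigma$ has $\|v\|_2\le2n^{-\alpha}$. A standard Gaussian and its translate by $v$ have total variation distance at most $\|v\|_2/2$. We can therefore couple standard Gaussians $Z^+$ and $Z^-$ so that $Z^-=Z^++v$ with probability at least $1-n^{-\alpha}$.

On this event, the corresponding examples of the two classes satisfy $x^+-x^-=2\theta r$. By (1), (5) and $B\ge1$,
$$\mu_f(x^+,1)+\mu_f(x^-,-1)=\frac{F(x^+)-F(x^-)}{B^2}\le8n^{-3/2-3\alpha/2}.$$
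For large $n$, at least one of these two margins is below $\frac12n^{-3/2}$. Consequently, uniformly over all networks,
$$P\big(\mu_f\ge n^{-3/2}\big)\le\tfrac12+o(1).\tag{6}$$

By the choice of $\alpha$, both $\rho^{3/2-\varepsilon}$ and $\rho n^{\varepsilon-1/2}$ are at least $n^{-3/2}$. Suppose that an algorithm attains the smaller of these margins on a fraction $\frac12+\varepsilon$. Run it on $P$, stopping at its time bound, and estimate $P(\mu_f\ge n^{-3/2})$ on fresh examples. For a satisfiable formula, this quantity is at least $\frac12+\varepsilon$ with probability $2/3$. For an unsatisfiable formula, (6) holds for every output. A constant number of repetitions thus decides 3-SAT with bounded error. Since $n$ is quasi-polynomial in $N$, we obtain the main result.

**Theorem 7.** *Assume that NP has no bounded-error randomized algorithms running in time $2^{(\log N)^{O(1)}}$. For every fixed $0<\varepsilon<1/2$, no randomized polynomial-time or quasi-polynomial-time training algorithm attains margin*
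$$\min\big\{\rho^{3/2-\varepsilon},\ \rho\,n^{\varepsilon-1/2}\big\}$$
*on a fraction $\frac12+\varepsilon$. This holds even if the algorithm may output any number of prototypes, and even if the classes are two Gaussians with a common covariance matrix, truncated to the unit ball and rounded.*

## 5. Discussion

Theorems 2 and 7 match in the exponents of both $\rho$ and $n$. The fraction one half is also optimal, because a constant classifier attains margin $1/3$ on the larger class. The two theorems hold at opposite extremes: the algorithm uses two prototypes and serves almost all of the data, while the lower bound allows any number of prototypes and asks for barely half.

This limits the reading of relevance learning as structural risk minimization. At the best margin, the structural term of [13] is small once $m\gg\rho^{-2}$. At the margin that efficient training can guarantee, it requires $m$ of order $\rho^{-3}$. Under the assumption of Theorem 7, no change of cost function or optimizer lowers this worst-case exponent. The obstacle belongs to the diagonal metric, since the Euclidean metric and the larger class of full matrices both reduce to an SVM for two prototypes.

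The proof needs more than hardness of sparse solutions. It uses the stability constant $n^\alpha$ in Proposition 6(b), together with a dimension barely larger than the excluded sparsity. These two features also give the condition-number barrier of [16] under the assumption of Theorem 7, in place of their small-set expansion hypothesis.

To see this, divide each nonzero row of $A$ by the square root of its $\ell_1$ norm, obtaining $\tilde A$. Cauchy–Schwarz gives $\|\tilde Au\|_2^2\le n^\alpha\|u\|_2^2$ and $\|Au\|_1^2\le n^{1+\alpha}\|\tilde Au\|_2^2$. The quadratic
$$Q(u)=\|\tilde Au\|_2^2+(u_1-1)^2+n^{-1-5\alpha}\|u\|_2^2$$
thus has condition number $\kappa\le3n^{1+6\alpha}$. In the satisfiable case, $Q(u^*)\le n^{-1-4\alpha}$. In the unsatisfiable case, $Q\ge\frac14n^{-1-3\alpha}$ on all $n^{1-\alpha}$-sparse vectors. For fixed $0<\gamma<1$, take $\alpha<\gamma/8$ and $k=\lfloor n^\alpha\rfloor$. Then no efficient algorithm can approach the best $k$-sparse value to inverse-polynomial accuracy with $O(k\kappa^{1-\gamma})$ nonzero entries.

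Our lower bound concerns the margin of [13], with its normalization $\sum_i\lambda_i=1$. It does not say that GRLVQ generalizes badly: the hard distributions are linearly separable, and the algorithm of Section 3 classifies them well. Nor does it address the relative margin $y(d_--d_+)/(d_-+d_+)$ in the GRLVQ cost function. Finally, our reduction takes quasi-polynomial time. We leave open whether the polynomial-time part of Theorem 7 already follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## References

1. M. Alekhnovich, E. A. Hirsch, and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *Journal of Automated Reasoning* 35:51–72, 2005.
2. E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science* 209:237–260, 1998.
3. R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton Conference*, 2008.
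4. V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
5. M. Cheraghchi. Capacity achieving codes from randomness condensers. arXiv:0901.1866.
6. K. Crammer, R. Gilad-Bachrach, A. Navot, and N. Tishby. Margin analysis of the LVQ algorithm. In *NIPS 15*, 479–486, 2002.
7. I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica* 23:205–243, 2003.
8. I. Dinur, T.-C. Lin, and T. Vidick. Expansion of high-dimensional cubical complexes with application to quantum locally testable codes. In *FOCS*, 2024.
9. D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.
10. D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming* 129:285–299, 2011.
11. Y. Grandvalet and S. Canu. Adaptive scaling for feature selection in SVMs. In *NIPS 15*, 2002.
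12. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4), 2009.
13. B. Hammer, M. Strickert, and T. Villmann. On the generalization ability of GRLVQ networks. *Neural Processing Letters* 21:109–120, 2005.
14. B. Hammer and T. Villmann. Generalized relevance learning vector quantization. *Neural Networks* 15:1059–1068, 2002.
15. T. Kohonen. *Self-Organizing Maps*. Springer, 1997.
16. H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
17. Y.-F. Liu, S. Ma, Y.-H. Dai, and S. Zhang. A smoothing SQP framework for a class of composite $L_q$ minimization over polyhedron. arXiv:1407.7205.
18. P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7:365–374, 1987.
19. P. Schneider, M. Biehl, and B. Hammer. Adaptive relevance matrices in learning vector quantization. *Neural Computation* 21:3532–3561, 2009.
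20. J.-P. Tillich and G. Zémor. Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. *IEEE Transactions on Information Theory* 60:1193–1202, 2014.
21. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.
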